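\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PN}{\mathbb{P}_N}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\toP}{\xrightarrow{\ \mathbb{P}\ }}
\newcommand{\toL}{\xrightarrow{\ \mathcal{L}\ }}
\newcommand{\stack}[2]{\begin{bmatrix}#1\\ #2\end{bmatrix}}

\title{A Short Proof of Asymptotic Normality in Clustered SMARTs:\\
Linear Mean Models with Estimated Weights\\ and Working Variances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Clustered, sequential, multiple assignment, randomized trials (SMARTs) compare adaptive interventions delivered to whole clusters, such as schools or clinics. Inference in the three-level approach of Durham et al.\ rests on one limit theorem: the weighted estimator of the mean parameters is asymptotically normal with a sandwich variance, even when both the weights and the working variance are estimated. This manuscript gives a short, self-contained proof. The setting is theirs: independent clusters with common moments, any number of stages, a correctly specified linear mean, a smooth working variance whose estimated parameter converges at rate $\sqrt N$, weights fitted by consistent maximum likelihood in a smooth and correctly specified model, and nonsingular bread and information matrices. We add an integrability condition that justifies limits taken for granted in the original proof, and we show by example that the theorem is false if this condition is simply omitted. The main step is to multiply the estimating function and the score by the likelihood ratio of the treatment assignments. This separates the two nuisance parameters, so that one product rule yields all the required moment identities. One first-order expansion then completes the proof, without a preliminary consistency argument for the mean parameters and without $M$-estimation theory.
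\end{abstract}

\section{Introduction}\label{sec:intro}

An adaptive intervention prescribes, at each of several decision points, which treatment to offer in light of what has happened so far. In a clustered adaptive intervention (cAI), the recipient is a group, such as a school, while outcomes are measured on its members. A clustered, sequential, multiple assignment, randomized trial (cSMART) randomizes clusters repeatedly, and so permits comparison of the cAIs embedded in its design.

Such comparisons usually combine inverse probability weighting \citep{Murphy2001} with generalized estimating equations \citep{Liang1986}. \citet{Lu2016} and \citet{Seewald2020} treated repeated measures in individually randomized trials, and \citet{NeCamp2017} and \citet{Pan2024} treated end-of-study outcomes in clustered trials. \citet{Durham2026} brought the two settings together. Their Theorem~1 gives the limiting distribution of the resulting estimator when the weights and the working variance are both estimated.

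Their proof first establishes consistency, using a uniform law of large numbers and a theorem on $M$-estimators. It then linearizes the maximum likelihood estimator of the weights and expands the estimating equation in each of three parameters. The shortest alternative we know stacks the estimating equation on the score equation \citep{Newey1994,Lok2024}; \citet{Lok2026} carry this out for cluster-level treatments with a fixed working covariance. That route still begins with a consistency theorem. It then requires a partitioned inverse and separate identities for the expected derivatives.

The contribution of this manuscript is a proof that avoids these steps. It rests on two observations. First, after multiplication by the likelihood ratio of the treatment assignments, the estimating function depends only on the variance parameter, the score depends only on the weight parameter, and both have mean zero for the same reason. The product rule then gives every expected derivative at once (Lemma~\ref{lem:moments}). Second, because the mean model is linear, the estimation error solves an exact linear equation whose right side involves only the nuisance estimates. Consistency and normality therefore follow together from one expansion (Theorem~\ref{thm:main}). The only limit theorems we import are the weak law of large numbers, the central limit theorem, and Slutsky's lemma.

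The individual tools are classical, and the simplification lies in how they are combined. Solving exactly for the estimation error is the usual treatment of feasible generalized least squares. Reading the weight as a change of measure follows \citet{Murphy2001}. The identities of Lemma~\ref{lem:moments} are instances of the generalized information equality \citep{Pierce1982,Newey1994}, which \citet{Robins1995} used for weighted estimating equations. Removing a nuisance parameter by regression on its score goes back to \citet{Neyman1959}, and appears for estimated weights in \citet{Wooldridge2002} and \citet{Lok2024}.

One qualification is needed. Read literally, the eight assumptions listed by \citet{Durham2026} do not imply their conclusion, even for identically distributed clusters (Appendix~\ref{sec:examples}). Their proof also takes for granted a central limit theorem and the convergence of certain averages at estimated parameter values. We state a standard integrability condition, Assumption~\ref{ass:int}, from which we prove these two limits. Our argument applies whenever the two limits hold. Appendix~\ref{sec:corr} matches the remaining assumptions to theirs.

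\section{Clustered SMARTs with Repeated Measures}\label{sec:smart}

\subsection{Observed Data}

Consider a $K$-stage cSMART with clusters $i=1,\ldots,N$. We drop the index $i$ when discussing a single cluster. Let $\bX$ denote its baseline information, including its size, and let $\bY$ stack the outcomes of all its members at all measurement times. Let $A_k$ be the stage-$k$ treatment and $R_k$ the ensuing response status, with histories $\bar A_k$ and $\bar R_k$. Let $H_k$ denote everything observed before $A_k$ is assigned, including $(\bX,\bar A_{k-1},\bar R_{k-1})$.

Given $H_k$, the trial draws $A_k$ from a finite set of valid options with probabilities $p_k(a)$. The set and the probabilities are functions of $(\bX,\bar A_{k-1},\bar R_{k-1})$. An embedded cAI $d$ recommends a valid option $d_k$, which is a function of the same variables. Let $\mathcal D$ be the finite set of embedded cAIs, and put
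\[
I(d)=\prod_{k=1}^K \mathbf 1\{A_k=d_k\}.
\]

\subsection{Potential Outcomes}\label{sec:po}

Let $\bY^{(d)}$ be the outcome vector that the cluster would have under $d$. Throughout, we make the usual identifiability assumptions for each $d\in\mathcal D$ and each $k$.
\begin{enumerate}
\item \textbf{Positivity.} $p_k(a)>0$ for every valid option $a$.
\item \textbf{Consistency.} $\bY=\bY^{(d)}$ whenever $I(d)=1$.
\item \textbf{Sequential Ignorability.} On the event $\{A_j=d_j\text{ for all }j<k\}$, the treatment $A_k$ is conditionally independent of $\bY^{(d)}$ given $(\bX,\bar A_{k-1},\bar R_{k-1})$.
\end{enumerate}
Dependence among the outcomes within a cluster is unrestricted.

\section{Modeling and Estimation}\label{sec:est}

The analyst chooses three finite-dimensional models. The first is a marginal mean model $\bmu(d,\bX;\theta)$ for $\E[\bY^{(d)}\mid\bX]$, with derivative $D(d,\bX)=\partial\bmu/\partial\theta$. The second is a symmetric working variance $V^d(\bX;\alpha)$, which may be misspecified. The third is a model $p_{k;\pi}(a)$ for the probabilities of the valid options given $H_k$. This last model determines the weight and the score,
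\[
W(\pi)=\prod_{k=1}^K\frac1{p_{k;\pi}(A_k)},\qquad S(\pi)=-\nabla\log W(\pi).
\]
Given estimates $\hat\alpha$ and $\hat\pi$, the estimator $\hat\theta$ solves
\begin{equation}\label{eq:ee}
0=\sum_{i=1}^N\sum_{d\in\mathcal D} I_i(d)\,W_i(\hat\pi)\,D(d,\bX_i)^\top V^d(\bX_i;\hat\alpha)^{-1}\bigl(\bY_i-\bmu(d,\bX_i;\hat\theta)\bigr).
\end{equation}
Here $\hat\alpha$ is the value actually inserted in Equation~\eqref{eq:ee}. It may be computed jointly with $\hat\theta$, as in the iterative algorithm of \citet{Durham2026}.

\section{Asymptotic Distribution}\label{sec:asy}

Let $\theta_0$, $\alpha_+$, and $\pi_0$ be the parameter values specified in Section~\ref{sec:ass}. Write $\eta=(\alpha,\pi)$, $\eta_0=(\alpha_+,\pi_0)$, and $\hat\eta=(\hat\alpha,\hat\pi)$. With $\varepsilon^d=\bY-\bmu(d,\bX;\theta_0)$, define
\begin{align*}
U(\eta)&=\sum_{d\in\mathcal D}I(d)\,W(\pi)\,D(d,\bX)^\top V^d(\bX;\alpha)^{-1}\varepsilon^d,
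& G(\eta)&=\stack{U(\eta)}{S(\pi)},\\
M(\eta)&=\sum_{d\in\mathcal D}I(d)\,W(\pi)\,D(d,\bX)^\top V^d(\bX;\alpha)^{-1}D(d,\bX),
& h(\eta)&=\bigl(M(\eta),\,\partial_\eta G(\eta)\bigr).
\end{align*}
A function or derivative written without its argument is evaluated at $\eta_0$. We write $\PN$ for the average over the $N$ clusters, and set
\[
J=\E[M],\qquad B=\E[US^\top]\,\E[SS^\top]^{-1},\qquad
Q=\E[UU^\top]-\E[US^\top]\,\E[SS^\top]^{-1}\E[SU^\top].
\]
The matrix $B$ is the coefficient in the regression of $U$ on $S$, so that
\begin{equation}\label{eq:orth}
\E\bigl[(U-BS)S^\top\bigr]=0.
\end{equation}

\subsection{Statistical Assumptions}\label{sec:ass}

\begin{enumerate}[label=(S\arabic*)]
\item\label{ass:mean} The mean model is linear, in that $D(d,\bX)$ does not depend on $\theta$, and $\E[\bY^{(d)}\mid\bX]=\bmu(d,\bX;\theta_0)$ for all $d\in\mathcal D$.
\item\label{ass:alpha} On a fixed neighborhood of $\alpha_+$, each $V^d(\bX;\alpha)$ is invertible and continuously differentiable in $\alpha$. Moreover, $\sqrt N(\hat\alpha-\alpha_+)=O_p(1)$.
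\item\label{ass:pi} We have $p_{k;\pi_0}=p_k$. On a fixed neighborhood of $\pi_0$, each $p_{k;\pi}(a)$ is positive and twice continuously differentiable in $\pi$; that is, the score is continuously differentiable. The estimate $\hat\pi$ maximizes the likelihood $\prod_i W_i(\pi)^{-1}$ and is consistent for $\pi_0$.
\item\label{ass:ind} The clusters are independent. The matrices $\E[G_iG_i^\top]$ and $\E[M_i]$ are finite and do not depend on $i$, and $J$ and $\E[SS^\top]$ are nonsingular.
\item\label{ass:int} (a) The variables $\|G_i\|^2+\|h_i\|$, $i\ge1$, are uniformly integrable. (b) As $r\downarrow0$,
\[
\omega(r):=\sup_i\,\E\Bigl[\sup_{\|\eta-\eta_0\|\le r}\|h_i(\eta)-h_i(\eta_0)\|\Bigr]\longrightarrow0.
\]
\end{enumerate}

For identically distributed clusters satisfying \ref{ass:mean}--\ref{ass:ind}, dominated convergence reduces \ref{ass:int} to the familiar requirement that $\|h(\eta)\|$ have an integrable bound near $\eta_0$. This holds, for example, if the residuals are integrable and $D$, $(V^d)^{-1}$, $\partial_\alpha V^d$, $W$, $S$, and $\partial_\pi S$ are uniformly bounded near $\eta_0$.

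\subsection{Lemmas and Proofs}

Both lemmas are stated under the assumptions of Sections~\ref{sec:po} and~\ref{sec:ass}.

\begin{lemma}\label{lem:moments}
For every cluster, $\E[G]=0$, $\E[\partial_\alpha G]=0$, and $\E[\partial_\pi G]=-\E[GS^\top]$.
\end{lemma}

\begin{proof}
Let $L(\pi)=W(\pi_0)/W(\pi)$ be the likelihood ratio. Since $\nabla L(\pi)=L(\pi)S(\pi)$,
\begin{equation}\label{eq:sep}
L(\pi)\,G(\alpha,\pi)=\stack{U(\alpha,\pi_0)}{\nabla L(\pi)}.
\end{equation}
At $\eta_0$ we have $L=1$ and $\nabla L=S$. By the product rule, the left side and its derivatives in $\alpha$ and $\pi$ are therefore
\[
G,\qquad \partial_\alpha G,\qquad \partial_\pi G+GS^\top,
\]
all of which are integrable. It thus suffices to show that the right side of Equation~\eqref{eq:sep} and its first derivatives have mean zero at $\eta_0$. For both blocks we use the following fact. If $A_k$ has conditional law $p_k$ given $\mathcal F$, and $q$ is an $\mathcal F$-measurable probability vector on the valid options, then
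\begin{equation}\label{eq:one}
\E\Bigl[\frac{q(A_k)}{p_k(A_k)}\Bigm|\mathcal F\Bigr]=\sum_a q(a)=1.
\end{equation}

\emph{Upper block.} We have $I(d)W=\prod_k\mathbf 1\{A_k=d_k\}/p_k(A_k)$. Apply Equation~\eqref{eq:one} for $k=K,\ldots,1$, taking $q$ to be the point mass at $d_k$ and $\mathcal F=\sigma(\bX,\bY^{(d)},\bar A_{k-1},\bar R_{k-1})$. The product of the earlier factors is $\mathcal F$-measurable, and wherever it is nonzero, ignorability gives $A_k$ the required law. Hence $\E[I(d)W\mid\bX,\bY^{(d)}]=1$. By consistency and \ref{ass:mean},
\[
\E\bigl[I(d)W\varepsilon^d\mid\bX\bigr]=\E\bigl[\bY^{(d)}-\bmu(d,\bX;\theta_0)\mid\bX\bigr]=0.
\]
Both $U$ and $\partial_\alpha U$ are linear in the vectors $I(d)W\varepsilon^d$, with coefficients that depend only on $\bX$. So both have mean zero.

\emph{Lower block.} Put $L_k(\pi)=\prod_{j\le k}p_{j;\pi}(A_j)/p_j(A_j)$, so that $L_K=L$ and $L_0\equiv1$. Equation~\eqref{eq:one} with $q=p_{k;\pi}$ gives $\E[L_k(\pi)\mid H_k]=L_{k-1}(\pi)$ for all $\pi$. This conditional expectation is a finite sum, so it may be differentiated term by term. For any partial derivative $\partial$ of order one or two at $\pi_0$, it follows that
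\[
\E[\partial L_K]=\E[\partial L_{K-1}]=\cdots=\partial L_0=0.\qedhere
\]
\end{proof}

The next lemma uses two textbook facts about independent random vectors $\xi_i$ with mean zero. If the $\|\xi_i\|$ are uniformly integrable, then $\PN\xi\toP0$ (the weak law). If the $\|\xi_i\|^2$ are uniformly integrable and the $\xi_i$ have a common variance $\Sigma$, then Lindeberg's condition holds and $\sqrt N\,\PN\xi\toL\mathcal N(0,\Sigma)$ \citep[Proposition~2.27]{vdV1998}.

\begin{lemma}\label{lem:limits}
As $N\to\infty$,
\[
\text{\rm(a)}\ \sup_{\|\eta-\eta_0\|\le\|\hat\eta-\eta_0\|}\bigl\|\PN h(\eta)-\E[h]\bigr\|\toP0,
\qquad
\text{\rm(b)}\ \sqrt N\,\PN(U-BS)\toL\mathcal N(0,Q).
\]
\end{lemma}

\begin{proof}
(a) By Lemma~\ref{lem:moments} and \ref{ass:ind}, $\E[h_i]$ does not depend on $i$, so the weak law gives $\PN h\toP\E[h]$. Fix a small $r>0$. With probability tending to one, $\|\hat\eta-\eta_0\|\le r$, and then the supremum is at most $\|\PN h-\E[h]\|$ plus a nonnegative variable with mean at most $\omega(r)$. Apply Markov's inequality and let $r\downarrow0$.

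(b) The vectors $U_i-BS_i$ have mean zero by Lemma~\ref{lem:moments}, and variance $\E[(U-BS)U^\top]=Q$ by Equation~\eqref{eq:orth}. By \ref{ass:int}, the central limit theorem applies.
\end{proof}

\subsection{Core Results}

\begin{theorem}[\citealp{Durham2026}, Theorem~1]\label{thm:main}
Under the identifiability assumptions of Section~\ref{sec:po} and Assumptions \ref{ass:mean}--\ref{ass:int},
\[
\sqrt N(\hat\theta-\theta_0)\toL\mathcal N\bigl(0,\;J^{-1}QJ^{-1}\bigr).
\]
\end{theorem}

\begin{proof}
With probability tending to one, $\hat\eta$ lies in a fixed open ball about $\eta_0$ on which $G(\eta)$ is continuously differentiable. We work on this event, on which $\PN S(\hat\pi)=0$. Put $\hat J=\PN M(\hat\eta)$. By linearity, Equation~\eqref{eq:ee} says exactly that $\hat J(\hat\theta-\theta_0)=\PN U(\hat\eta)$.

Now integrate the derivative of $\PN G(\eta)$ along the segment from $\eta_0$ to $\hat\eta$. By Lemmas~\ref{lem:moments} and~\ref{lem:limits}(a), its $\alpha$-part is $o_p(1)$ and its $\pi$-part is $-\E[GS^\top]+o_p(1)$, uniformly on the segment. Since $\sqrt N(\hat\alpha-\alpha_+)=O_p(1)$,
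\begin{equation}\label{eq:exp}
\stack{\hat J\sqrt N(\hat\theta-\theta_0)}{0}
=\sqrt N\,\PN G(\hat\eta)
=\sqrt N\,\PN G-\bigl(\E[GS^\top]+o_p(1)\bigr)\sqrt N(\hat\pi-\pi_0)+o_p(1).
\end{equation}
The lower block shows that $\sqrt N(\hat\pi-\pi_0)=O_p(1)$, because $\E[SS^\top]$ is nonsingular and $\sqrt N\,\PN S=O_p(1)$ by Chebyshev's inequality. Multiply Equation~\eqref{eq:exp} on the left by $[\,\mathrm{Id},\,-B\,]$. By Equation~\eqref{eq:orth}, this annihilates $\E[GS^\top]$ and leaves
\[
\hat J\sqrt N(\hat\theta-\theta_0)=\sqrt N\,\PN(U-BS)+o_p(1).
\]
By Lemma~\ref{lem:limits}, $\hat J\toP J$ and the right side converges in law to $\mathcal N(0,Q)$. Slutsky's lemma completes the proof.
\end{proof}

For known weights, delete $\pi$ and $S$ throughout; the same proof gives the result with $Q=\E[UU^\top]$. Note also that \ref{ass:int} was used only to ensure that $\E[h_i]$ exists and to prove Lemma~\ref{lem:limits}. It can therefore be replaced by any other condition under which $h_i$ is integrable and those two limits hold.

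\section{Discussion}

This manuscript reduces the limit theorem for the three-level cSMART estimator to one identity, Equation~\eqref{eq:sep}, and one expansion, Equation~\eqref{eq:exp}. Table~\ref{tab:comp} compares the argument with the two routes described in Section~\ref{sec:intro}.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}p{2.5cm}p{4.1cm}p{4.1cm}p{3.7cm}@{}}
\toprule
Step & \citet{Durham2026} & Stacked equations \citep{Lok2024,Lok2026} & This manuscript\\
\midrule
Consistency of $\hat\theta$ & Proved first, by $M$-estimation theory & Proved first, by $M$-estimation theory & Not needed in advance\\
Expansions & Four & One in all parameters, then a partitioned inverse & One, in the nuisance parameters only\\
Expected derivatives & Three separate identities & Three separate identities & One product rule\\
Requirement on $\hat\alpha$ & Rate $\sqrt N$, and $\partial\hat\alpha/\partial\theta$ bounded & Fixed, or solves an unbiased estimating equation & Rate $\sqrt N$\\
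\bottomrule
\end{tabular}
\caption{Comparison of Proofs}\label{tab:comp}
\end{table}

The proof also shows where the trial design matters. An embedded cAI and a candidate weight model are both rules for assigning treatment, one deterministic and one random. Equation~\eqref{eq:one} says that the likelihood ratio of either rule to the actual randomization has mean one. The number of stages, the re-randomization pattern, and the nesting of measurements within individuals within clusters play no further role. Linearity of the mean is essential to the shortcut: for a nonlinear model there is no exact equation for $\hat\theta-\theta_0$, and consistency would have to be shown separately.

\setcounter{section}{0}
\renewcommand{\thesection}{A\arabic{section}}
\section*{Technical Appendices}

The appendices concern only the hypotheses of Theorem~\ref{thm:main}. Its proof does not depend on them.

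\section{Correspondence with the Original Assumptions}\label{sec:corr}

Roman numerals refer to the assumptions in Appendix~A9.2.1 of \citet{Durham2026}. The assumptions of Section~\ref{sec:po} are contained in their Appendix~A6.5.
\begin{itemize}
\item \ref{ass:mean} is (ii) together with (viii).
\item \ref{ass:alpha} is (i) together with part of (v).
\item \ref{ass:pi} is part of (vi), together with their definition of $\pi_0$ and the consistency of $\hat\pi$. They record the latter in a footnote following the list, and use it in their Lemmas~2 and~3.
\item \ref{ass:ind} follows from (vii), the eigenvalue bound in (vi), and the existence of the matrix $J^{-1}$ in their conclusion.
\end{itemize}
We make no further use of (iii), (iv), or the bound on $\partial\hat\alpha/\partial\theta$ in (v).

Assumption~\ref{ass:int} is not on their list, but their proof relies on the limits it provides. In their Lemmas~2 and~3, averages of derivatives of the score and of the estimating function, taken at intermediate parameter values, are replaced by expectations at the true values. This is the role of our Lemma~\ref{lem:limits}(a). The proof of their Theorem~1 invokes our Lemma~\ref{lem:limits}(b) directly.

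\section{The Need for an Integrability Condition}\label{sec:examples}

The following examples satisfy \ref{ass:mean}--\ref{ass:ind} and (i)--(viii), yet the conclusion fails. We read the supremum in (iv) over bounded sets of $\theta$, as one must for a linear model. Each example satisfies one half of \ref{ass:int}, so neither half can simply be dropped.

In both examples $K=1$, and a fair coin assigns one of two treatments, neither of which affects the outcome. The parameter $\pi$ is the probability of the first treatment, so $\hat\pi$ is a sample proportion and $\max_{i\le N}|W_i(\hat\pi)-2|\toP0$. In both, $\theta_0=0$.

\begin{example}[Identically distributed clusters; only part (b) fails]
Let $\mathbb P[X=x]=2^{-x}$ for $x=1,2,\ldots$, and let $\bY=(\xi_1,16^X\xi_2)^\top$, where $\xi_1,\xi_2$ are independent standard normal variables, independent of $X$. Choose a smooth function $\phi:\mathbb R\to[0,1]$ that vanishes outside $(1/2,2)$ and has $\phi(1)=1$. Take
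\[
\bmu=\stack{\theta}{0},\qquad
V(X;\alpha)=\begin{bmatrix}1&\rho\\ \rho&1\end{bmatrix},\qquad
\rho=4^{-X}\phi(4^X\alpha),\qquad \alpha_+=0,\qquad \hat\alpha=N^{-1/2}.
\]
Then $\partial_\alpha V$ is bounded and the eigenvalues of $V$ are at least $3/4$. For each $\alpha$, at most one value of $X$ gives $\rho\neq0$. Hence the estimating function has finite moments of every order at every parameter value with $0<\pi<1$. Also $\partial_\alpha U=0$ at $\eta_0$.

Let $\rho_i$ be the value of $\rho$ for cluster $i$ at $\hat\alpha$, and put $w_i=W_i(\hat\pi)/(1-\rho_i^2)$. Equation~\eqref{eq:ee} gives
\[
\hat\theta=\frac{\sum_i w_i\,(\xi_{i1}-\rho_i16^{X_i}\xi_{i2})}{\sum_i w_i}.
\]
With probability tending to one, every $w_i$ lies in $[1,3]$. Take $N=16^m$, and let $n_m$ count the clusters with $X_i=m$. Each of these has $\rho_i16^{X_i}=\sqrt N$. Given the covariates and treatments, $\sqrt N\hat\theta$ is then centered normal with variance at least $n_m/9$. Since $n_m$ is binomial with mean $8^m$, it tends to infinity in probability. Thus $\sqrt N\hat\theta$ is not bounded in probability.
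\end{example}

\begin{example}[Common second moments; only part (a) fails]
Take scalar outcomes, $\mu=\theta$, and $V\equiv1$. Let the $Y_i$ be independent, equal to each of $\pm2^i$ with probability $4^{-i}/2$, and zero otherwise. Then $U_i=2Y_i$ and $S_i=\pm2$ are independent, each with mean $0$ and variance $4$. Since $J=2$, the stated limit would be $\mathcal N(0,1)$. However, by the Borel--Cantelli lemma, almost surely only finitely many $Y_i$ are nonzero. Hence $\hat\theta=\sum_iW_i(\hat\pi)Y_i\big/\sum_iW_i(\hat\pi)=O_p(1/N)$, and $\sqrt N\hat\theta\toP0$.
\end{example}

\end{document}
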